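\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\iq}{\mathrm{iq}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Generalized Bernoulli convolutions in high dimension\\ and reverse isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
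\maketitle

\begin{abstract}
The core of a probability measure $p$ on $\R^n$ is the law of $\sum_{j\ge0}\lambda(1-\lambda)^jX_j$, where the $X_j$ are independent samples from $p$. Bubeck, Eldan and Lee introduced this generalized Bernoulli convolution for bandit convex optimization and asked how smooth it is. We give a dimension-free answer. For every log-concave $p$ and every $\lambda\le1/5$, the standardized Fisher information of the core exceeds that of a Gaussian by at most $8\lambda$ per coordinate, and this order is optimal. Since the core stays in the convex hull of the support of $p$, the bound has geometric consequences. The main one is Naor's isomorphic reverse isoperimetry conjecture, which we prove in a sharp, almost isometric form: every convex body is within Banach--Mazur distance $1+\eps$ of a convex body whose isoperimetric quotient is $O(\sqrt{n/\eps})$. We also obtain the optimal rate $O(n/k)$ in the entropic central limit theorem for $k$ log-concave vectors, and we control the bandit kernel of the true core up to the natural scale $\lambda=\widetilde\Theta(1/n)$.
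\end{abstract}

\section{Introduction}
The smoothness of random geometric series has been studied since the work of Erd\H{o}s \cite{Erd39} on series with random signs (see \cite{PSS00} for a survey). A high-dimensional version of the question arose in derivative-free optimization. To explore a convex function around a measure $p$, Bubeck, Eldan and Lee \cite{BEL} proposed to sample a geometric series whose digits are drawn from $p$, and called its law the \emph{core} of $p$. The variance of their loss estimator depends on the smoothness of the core. Having no bound on it, they used a much smaller Gaussian in its place. They obtained their conjectured regret rate from the heuristic that the true core is itself Gaussian, and they asked for bounds on its Fisher information and on the tails of its logarithmic gradient.

We show that the heuristic is correct, with an error per coordinate that does not depend on the dimension. It follows that every isotropic convex body carries a log-concave density that is as smooth as a Gaussian of constant variance, and this fact settles a conjecture in convex geometry. We state the results in Section \ref{sec:results} and describe the ideas in Section \ref{sec:ideas}. Sections \ref{sec:related} and \ref{sec:open} discuss earlier work and open problems.

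\subsection{The core of a measure}\label{sec:results}
Fix $\lambda\in(0,1)$ and write $\beta=1-\lambda$ and $s=1-\beta^2=\lambda(2-\lambda)$. Let $X_0,X_1,\dots$ be i.i.d.\ with law $p$. The core and the normalized core are
$$Z=\lambda\sum_{j\ge0}\beta^jX_j,\qquad \bar Z=\sqrt s\sum_{j\ge0}\beta^jX_j .$$
If $p$ is isotropic (centered, with identity covariance) then so is $\bar Z$. For a random vector $Y$ with density $f$ we write $h(Y)=-\int f\log f$ for its entropy, $D(Y)$ for its relative entropy with respect to the standard Gaussian, and $J(Y)=\int\nabla f\,\nabla f^\top/f$ for its Fisher information matrix. An isotropic $Y$ has $J(Y)\succeq\mI$, with equality only for the Gaussian. The uniform measure on a convex body has infinite Fisher information.

\begin{theorem}\label{th:main}
Let $p$ be an isotropic probability measure on $\R^n$.
\begin{enumerate}
\item[(i)] If $p$ is log-concave and $s<1/2$, then
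$$\|J(\bar Z)-\mI\|_{\HS}\le\frac{s}{1-2s}\sqrt n,\qquad\text{and hence}\qquad 2D(\bar Z)\le\tr J(\bar Z)-n\le\frac{s}{1-2s}\,n .$$
\item[(ii)] If $p$ satisfies the Poincar\'e inequality $\Var_p(g)\le C_P\E_p|\nabla g|^2$ and $sC_P<1$, then
$$\mI\preceq J(\bar Z)\preceq\frac{1-s}{1-sC_P}\,\mI .$$
\end{enumerate}
\end{theorem}

Products of exponential measures show that the order $sn$ in (i) is optimal. Part (ii) does not require $p$ to have a density, and it covers the approximately log-concave measures of \cite{BEL}.

Our main application concerns the isoperimetric quotient
$$\iq(\cL)=\Vol_{n-1}(\partial\cL)\,/\,\Vol(\cL)^{(n-1)/n}.$$
It is smallest for the Euclidean ball, where it is of order $\sqrt n$. By Ball's reverse isoperimetric theorem \cite{Ball91}, every convex body has an affine image with quotient $O(n)$, and no image of the cube does better. Naor \cite{Naor} conjectured that this gap disappears if the body may be perturbed by a constant factor. That is, every symmetric convex body should have a linear image $\cK'$ for which some symmetric convex $\cL$ satisfies $c\cK'\subset\cL\subset\cK'$ and $\iq(\cL)\le C\sqrt n$. We prove this without the symmetry assumption, for $c$ arbitrarily close to $1$, and with the optimal dependence on $c$.

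\begin{theorem}\label{th:iso}
Every convex body in $\R^n$ has an affine image $\cK'$, with centroid at the origin, such that for every $\eps\in(0,1/2]$ there is a convex body $\cL$ with
$$(1-\eps)\cK'\subset\cL\subset\cK'\qquad\text{and}\qquad\iq(\cL)\le400\sqrt{n/\eps}.$$
If $\cK'$ is symmetric then so is $\cL$. Conversely, if $\cK'$ is any parallelepiped centered at the origin and $1/n\le\eps\le1/2$, then every convex $\cL$ with $(1-\eps)\cK'\subset\cL\subset\cK'$ has $\iq(\cL)\ge\frac1{30}\sqrt{n/\eps}$.
\end{theorem}

The case $\eps=1/2$ is Naor's conjecture, and at $\eps=1/n$ the bound has the order of Ball's theorem. The second application is to ordinary finite sums.

\begin{theorem}\label{th:clt}
Let $X_1,\dots,X_k$ be i.i.d.\ isotropic log-concave vectors in $\R^n$ and let $\sum_ia_i^2=1$. Then
$$D\Big(\sum_ia_iX_i\Big)\le100\,n\sum_ia_i^4 .$$
\end{theorem}

With equal weights the bound is $100n/k$, for all $n$ and $k$. This is optimal up to the constant, since for products of exponentials the left side is asymptotic to $n/(3k)$.

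Finally we return to the setting of \cite{BEL}. Call $p$ \emph{approximately log-concave} if its density is within a factor $e$ of a log-concave function. Let $K(\cdot,y)$ be the density of $(1-\lambda)Z+\lambda y$, so that $Kp=\int K(\cdot,y)\,dp(y)$ is the density of $Z$. The kernel method plays $x\sim Kp$ and estimates the loss of $y$ by multiplying the observed loss by $K(x,y)/Kp(x)$. Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{th:kernel}
Let $p$ be approximately log-concave with bounded support, mean $\mu$ and covariance $\Sigma$. Let $q\ge2$, let $|\Sigma^{-1/2}(y-\mu)|\le R$, and assume that $\lambda\le c/(q^3(n+R^2))$. Then
$$e^{-1}Kp(x)\le K(x,y)\le e\,Kp(x)$$
outside a set of points $x$ that has measure at most $e^{-q}$ under both $Kp$ and $K(\cdot,y)$.
\end{theorem}

For a typical $y$ one has $R\approx\sqrt n$. With horizon $T$ and $q\approx\log T$, the theorem then allows $\lambda=\widetilde\Theta(1/n)$, which is the scale predicted by the Gaussian heuristic.

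\subsection{Contributions}\label{sec:ideas}
\subsubsection{Moving the digits one at a time}
Fisher information is the cost of translating a random vector infinitesimally. A digit that is uniform on a convex body cannot be translated at finite cost. It can, however, be moved along the vector field $\tau\theta$, where $\tau$ is a Stein kernel of $p$, and this field equals $\theta$ on average. To translate the core by $\theta$, we move the first digit along a multiple of this field and pass the random error to the second digit. The second digit corrects part of the error and passes on the rest, and so on.

Each correction depends only on earlier digits. The costs are therefore orthogonal, and $\tau$ never has to be differentiated. The total cost is finite as soon as the error decays faster than the weights $\beta^j$, which is a condition on the second moments of $\tau$. The argument needs infinitely many digits, since a finite sum would leave a last error with nothing to absorb it.

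\subsubsection{Rounding a body with its own core}
Let $X$ be uniform on $\cK$ and let $W$ be the core of the uniform measure on $\cK\cap-\cK$. Every level set of the density of $X+\eps W$ is a convex body between $(1-\eps)\cK$ and $(1+\eps)\cK$. By the coarea formula, one of them has surface-to-volume ratio at most $\sqrt{\tr J(X+\eps W)}$. Theorem \ref{th:main} bounds this by $O(\sqrt n/\eps)$, which already proves Naor's conjecture.

To reach $\sqrt{n/\eps}$, we show that $W$ smooths $X$ at least half as well as a Gaussian with the same Fisher information. Unlike the Gaussian, $W$ obviously adds little entropy, because $X+\eps W$ lies in $(1+\eps)\cK$. These two facts give a recursion across scales, and its solution is the sharp bound.

\subsection{Related work}\label{sec:related}
The regret rate $\widetilde O(n^{3/2}\sqrt T)$ conjectured in \cite{BEL} has recently been reached by online Newton methods \cite{BJLR,HZ}, which do not use the core; see \cite{RH} for a lower bound. We claim no new regret bound. Theorem \ref{th:kernel} concerns a fixed $y$, while the estimate for the Gaussian kernel in \cite{BEL} is uniform in $y$ and needs $\lambda=\widetilde O(1/(n^2R^2))$.

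Naor \cite{Naor} proved his conjecture for the unit balls of $\ell_p^n$. He also stated a weak version, in which $\cL\subset\cK'$ only has to have comparable volume radius. He proved it up to a logarithmic factor, and showed that it is equivalent to a reverse Faber--Krahn inequality and that it governs random partitions of normed spaces. Corollaries \ref{cor:FK} and \ref{cor:sep} give those consequences.

In dimension one, the rate $1/k$ in the entropic central limit theorem under a Poincar\'e inequality is due to \cite{ABBN,JB04}. In higher dimension, the bound of Eldan, Mikulincer and Zhai \cite{EMZ} for log-concave vectors has a high power of $n$. The bound of Courtade, Fathi and Pananjady \cite{CFP} is of order $C_Pn/k$ times a logarithm, and requires finite Fisher information. The case $k=1$ of Theorem \ref{th:clt} is equivalent to the slicing theorem of Klartag and Lehec \cite{KL}, which we do not use.

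Several ingredients are borrowed. Stein kernels were constructed from the Poincar\'e inequality in \cite{CFP}, and from moment maps by Fathi \cite{Fathi}. The second moment inequality for Fathi's kernel (Lemma \ref{lem:moment}) and the method of its proof are not ours. They come from recent work on the thin-shell and KLS problems, by Chen and Klartag \cite{ChK} for $B=\mI$ and by Letwin \cite{Let} in general. We cite these two preprints from memory, so we include a full proof. An adapted control with a geometrically decaying error is reminiscent of Hairer and Mattingly \cite{HM}. Pairing the Stein kernel of one summand with the score of another goes back to \cite{NPS,LNP}. To our knowledge Theorems \ref{th:main}--\ref{th:kernel} are new.

\subsection{Open problems}\label{sec:open}
We do not know whether a bounded number of digits is enough. Is $\tr J(k^{-1/2}\sum_{i\le k}X_i)\le Cn$ for some universal $k$ and all isotropic log-concave measures? Products of exponentials give $nk/(k-2)$ for $k\ge3$, and they may be extremal. A more modest goal is to bound $\tr J(\bar Z)/n$, uniformly in $n$, for each fixed $\lambda<1$.

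The position in Theorem \ref{th:iso} is defined by the Fisher information of a core. It would be interesting to know whether the isotropic position also gives the sharp dependence on $\eps$.

\section{A score for the core}\label{sec:score}
\subsection{Some standard facts}
All random vectors below have finite second moments, and $G$ is a standard Gaussian vector independent of everything else. A \emph{test function} is a $C^1$ function with bounded gradient. A random vector $\xi$ is a \emph{score} for $Y$ if
$$\E[\varphi(Y)\,\xi]=\E\nabla\varphi(Y)\qquad\text{for all test functions }\varphi .$$
It is enough to check such identities for $\varphi\in C_c^\infty$. We use the following facts (see, e.g., \cite{JB04,LNP}).

If $Y$ has a score $\xi$, then $Y$ has a density $f\in W^{1,1}$, and $\rho_Y:=\E[\xi\mid Y]=-(\nabla f/f)(Y)$. Thus $J(Y)=\E\rho_Y\rho_Y^\top\preceq\E\xi\xi^\top$, and
\begin{equation}\label{eq:L1}
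\int|\nabla f|\le\sqrt{\tr J(Y)},\qquad\int|\partial_\theta f|\le\sqrt{\theta^\top J(Y)\theta}.
\end{equation}
If $\rho_Y\in L^q$ then $f^{1/q}\in W^{1,q}$, with gradient given by the chain rule. For isotropic $Y$ one has $J(Y)-\mI=\E(\rho_Y-Y)(\rho_Y-Y)^\top$, and the Gaussian log-Sobolev inequality reads $2D(Y)\le\tr J(Y)-n$.

Adding an independent vector does not increase $J$ and does not decrease $h$. For independent $Y_i$ and $\sum a_i^2=1$ one has $J(\sum a_iY_i)\preceq\sum a_i^2J(Y_i)$. By de Bruijn's identity, $t\mapsto h(Y+\sqrt tG)$ has the nonincreasing derivative $\frac12\tr J(Y+\sqrt tG)$. For log-concave $Y$ this gives
\begin{equation}\label{eq:debruijn}
\tfrac t2\tr J(Y+\sqrt tG)\le h(Y+\sqrt tG)-h(Y)\le\tfrac t2\tr J(Y).
\end{equation}

\subsection{The construction}
Let $X\sim p$ be isotropic. A \emph{Stein kernel} for $X$ is a square-integrable random matrix $\tau$, on the same probability space, such that
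\begin{equation}\label{eq:stein}
\E[\varphi(X)\ip X\theta]=\E\ip{\nabla\varphi(X)}{\tau\theta}\qquad\text{for all test functions $\varphi$ and all }\theta\in\R^n .
\end{equation}
Linear test functions show that $\E\tau=\mI$. For a symmetric matrix $B$ we put
$$\cU B=\E\,(\tau-\mI)^\top B(\tau-\mI).$$

\begin{proposition}\label{prop:score}
Suppose that $\|\cU B\|\le\kappa\|B\|$ for all symmetric $B$, in some norm, and that $s(1+\kappa)<1$. Then $\mI\preceq J(\bar Z)\preceq\mI+M$ for a matrix $M$ with
$$\|M\|\le\frac{s\kappa}{1-s(1+\kappa)}\,\|\mI\| .$$
\end{proposition}

\begin{proof}
Let $(X_j,\tau_j)_{j\ge0}$ be independent copies of $(X,\tau)$, and define
$$R_0=\mI,\qquad R_{j+1}=\beta^{-1}(\mI-s\tau_j)R_j,\qquad\xi=\sqrt s\sum_{j\ge0}R_j^\top X_j .$$
Since $\mI-s\tau=(1-s)\mI-s(\tau-\mI)$ and $\beta^2=1-s$, we have
$$\cS B:=\beta^{-2}\,\E(\mI-s\tau)^\top B(\mI-s\tau)=(1-s)B+\frac{s^2}{1-s}\,\cU B .$$
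The assumption says that $\cS$ has norm less than $1$. The matrix $R_j$ is independent of $(X_j,\tau_j)$, so by induction $\E R_j^\top BR_j=\cS^jB$. In particular $R_j\to0$ in $L^2$, geometrically fast. The terms of $\xi$ are martingale differences. Hence the series converges in $L^2$, and
\begin{equation}\label{eq:neumann}
\E\xi\xi^\top=s\sum_{j\ge0}\cS^j\mI=s(\mathrm{Id}-\cS)^{-1}\mI=\mI+\sum_{m\ge1}\Big(\frac s{1-s}\Big)^m\cU^m\mI .
\end{equation}
Let $M$ be the last sum. It satisfies the stated bound.

It remains to check that $\xi$ is a score for $\bar Z$. Condition on all pairs other than the $j$-th. This fixes $R_j$, and \eqref{eq:stein} applied in the variable $X_j$ gives
\begin{equation}\label{eq:telescope}
\E\big[\varphi(\bar Z)\sqrt s\,\ip{X_j}{R_j\theta}\big]=\E\ip{\nabla\varphi(\bar Z)}{s\beta^j\tau_jR_j\theta}=\E\ip{\nabla\varphi(\bar Z)}{(\beta^jR_j-\beta^{j+1}R_{j+1})\theta}.
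\end{equation}
The sum over $j$ telescopes to $\E[\varphi(\bar Z)\ip\xi\theta]=\E\ip{\nabla\varphi(\bar Z)}\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
For part (i) we use the following Stein kernel, which is constructed in Section \ref{sec:tech}.

\begin{lemma}\label{lem:moment}
Every isotropic log-concave vector has a symmetric positive semidefinite Stein kernel $\tau$ such that $\E\tr(B\tau B\tau)\le2\tr B^2$ for all $B\succeq0$.
\end{lemma}

Let $B$ be symmetric with eigenvalues $b_i$. In an eigenbasis of $B$,
$$0\le\|\tau^{1/2}B\tau^{1/2}\|_{\HS}^2=\tr(B\tau B\tau)=\sum_{i,j}b_ib_j\tau_{ij}^2\le\tr(|B|\tau|B|\tau).$$
So $\tr(B\,\cU B)=\E\tr(B\tau B\tau)-\tr B^2$ lies in $[-\tr B^2,\tr B^2]$. The map $\cU$ is self-adjoint for the Hilbert--Schmidt inner product, and it follows that its norm is at most $1$. Proposition \ref{prop:score} with $\kappa=1$ gives the first bound in (i). The others follow from Cauchy--Schwarz and the log-Sobolev inequality.

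For part (ii), the Poincar\'e inequality gives $|\E\varphi(X)\ip X\theta|\le\sqrt{C_P}\,|\theta|\,\|\nabla\varphi\|_{L^2(p)}$. As in \cite{CFP}, Riesz representation on the closure of the gradients yields a Stein kernel with $\E\tau^\top\tau\preceq C_P\mI$. Thus $\cU\mI\preceq(C_P-1)\mI$. Since $\cU$ preserves the semidefinite order, Proposition \ref{prop:score} applies to the operator norm with $\kappa=C_P-1$. \qed

\medskip
To see that (i) has the right order, take $n=1$ and a centered exponential measure. Then $\E\bar Z^3=2s^{3/2}/(1-\beta^3)\ge\frac43\sqrt s$ and $\E\bar Z^4\le9$. As $\E[(\bar Z-\rho_{\bar Z})\bar Z^2]=\E\bar Z^3$, Cauchy--Schwarz gives $J(\bar Z)-1\ge\frac{16}{81}s$. Products give the same bound per coordinate in every dimension.

In the next two sections $W$ denotes a core with $\lambda=1/5$. Then $s=9/25$ and $W=\bar Z/3$, so for isotropic log-concave $p$,
\begin{equation}\label{eq:21}
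\tr J(W)\le9\cdot\tfrac{16}7\,n\le21n .
\end{equation}
The vector $W$ is log-concave, being a limit of sums of independent log-concave vectors. It takes values in the support of $p$.

\section{Reverse isoperimetry}\label{sec:iso}
\subsection{First consequences}
Suppose that the uniform measure on a convex body $\cK$ is isotropic. The Gaussian maximizes entropy for a given covariance, so
\begin{equation}\label{eq:vol}
\Vol(\cK)^{2/n}\le2\pi e .
\end{equation}
Let $f$ be the density of the core $W$ of this measure, and let $\Lambda(\cK)$ be the first Dirichlet eigenvalue of the Laplacian on $\cK$. By the Faber--Krahn inequality, $\Lambda(\cK)\Vol(\cK)^{2/n}\ge cn$ for every body in every position.

\begin{corollary}\label{cor:FK}
Every isotropic convex body satisfies $\Lambda(\cK)\Vol(\cK)^{2/n}\le90n$.
\end{corollary}
\begin{proof}
The function $\sqrt f$ is in $W^{1,2}(\R^n)$ and vanishes outside the convex set $\cK$. Hence $\Lambda(\cK)\le\int|\nabla\sqrt f|^2=\frac14\tr J(W)$. Now use \eqref{eq:21} and \eqref{eq:vol}.
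\end{proof}

The separation modulus $\mathrm{SEP}(E)$ of a normed space $E$ is the infimum of the $\sigma$ with the following property. For every $\Delta>0$ there is a random partition of $E$, into sets of diameter at most $\Delta$, that separates any $x$ and $y$ with probability at most $\sigma\|x-y\|/\Delta$. Let $\mathrm{evr}(E)=(\Vol(\mathcal E)/\Vol(\cK))^{1/n}$, where $\cK$ is the unit ball and $\mathcal E$ is the ellipsoid of least volume containing it. Naor \cite{Naor} proved that $\mathrm{SEP}(E)\ge c\sqrt n\,\mathrm{evr}(E)$ for every $n$-dimensional $E$. We obtain the matching upper bound in the presence of symmetries.

\begin{corollary}\label{cor:sep}
If the linear isometries of an $n$-dimensional normed space $E$ act irreducibly, then $\mathrm{SEP}(E)\le C\sqrt n\,\mathrm{evr}(E)$.
\end{corollary}
\begin{proof}
Put $\cK$ in isotropic position, so that the isometries are orthogonal. By irreducibility, $\mathcal E$ is a Euclidean ball of some radius $r$, and $J(W)$ is a scalar matrix. Thus $J(W)\preceq21\mI$, and $r\le C\sqrt n\,\mathrm{evr}(E)$ by \eqref{eq:vol}.

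Take a Poisson process $(z_i,u_i,t_i)$ of unit intensity on $\R^n\times\R_+\times\R_+$. Assign $x$ to the index with least $t_i$ among those with $u_i<f(x-z_i)$. Almost surely this is defined for all $x$, since $f$ is bounded, compactly supported, and bounded below on an open set. Each cell lies in a translate of $\cK$, so it has diameter at most $2$. By \eqref{eq:L1}, two points $x,y$ are separated with probability
$$\frac{\int|f(x-z)-f(y-z)|\,dz}{\int\max(f(x-z),f(y-z))\,dz}\le\sqrt{21}\,|x-y|\le\sqrt{21}\,r\,\|x-y\| .$$
Other values of $\Delta$ follow by scaling.
\end{proof}

\subsection{Smoothing by a small multiple of the core}
We first compare smoothing by an arbitrary vector with smoothing by a Gaussian.

\begin{lemma}\label{lem:replace}
Let $X$ be log-concave and let $Y$ be independent of $X$, with $J(Y)\preceq t^{-1}\mI$. Then
$$J(X+Y)\preceq2J(X+\sqrt tG).$$
\end{lemma}
\begin{proof}
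Let $X'=X+\sqrt tG$ and $\rho=\rho_{X'}=\E[G/\sqrt t\mid X']$. Put
$$\eta=\rho-G/\sqrt t=(X-\E[X\mid X'])/t .$$
Fix $\theta$ and write $a=\theta^\top J(X')\theta$. By Pythagoras, $\E\ip\eta\theta^2=|\theta|^2/t-a$. The law of $X$ given $X'$ is $t^{-1}$-strongly log-concave, so it has Poincar\'e constant at most $t$ \cite{BL}. As $\E[\eta\mid X']=0$, every test function $g$ satisfies
$$\big(\E\,g(X)\ip\eta\theta\big)^2\le\E\Var(g(X)\mid X')\cdot\E\ip\eta\theta^2\le(|\theta|^2-ta)\,\E|\nabla g(X)|^2 .$$
Riesz representation gives a vector field $v=v_\theta(X)$, linear in $\theta$, with $\E|v|^2\le|\theta|^2-ta$ and
\begin{equation}\label{eq:v}
\E\ip{\nabla g(X)}v=\E\,g(X)\ip\eta\theta=\E\,g(X)\ip\rho\theta .
\end{equation}
The second equality holds because $G$ is independent of $X$. The choice $g(x)=\ip x\theta$ shows that $\E\ip v\theta=t\,\E\ip\eta\theta^2=|\theta|^2-ta$. Therefore $\E|\theta-v|^2\le ta$.

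Define $\xi$ by $\ip\xi\theta=\ip\rho\theta+\ip{\rho_Y}{\theta-v_\theta(X)}$. We apply \eqref{eq:v} conditionally on $Y$, and the score identity for $Y$ conditionally on $X$. This shows that $\xi$ is a score for $X+Y$. The two terms of $\ip\xi\theta$ are orthogonal, since $\rho_Y$ is centered and independent of $(X,G)$. Hence $\E\ip\xi\theta^2\le a+t^{-1}\E|\theta-v|^2\le2a$.
\end{proof}

\begin{proposition}\label{prop:boot}
Let $X$ be uniform on a convex body $\cK$. Let $W$ be an independent log-concave vector with values in $\cK$ and $J(W)\preceq\mI$. Then for all $\delta>0$,
$$h(X+\delta G)-h(X)\le8n\delta\qquad\text{and}\qquad\tr J(X+\delta W)\le32n/\delta .$$
\end{proposition}
\begin{proof}
Write $\Delta(\delta)=h(X+\delta G)-h(X)$. Lemma \ref{lem:replace} and the first inequality in \eqref{eq:debruijn} give
\begin{equation}\label{eq:JDelta}
\tr J(X+\delta W)\le2\tr J(X+\delta G)\le4\Delta(\delta)/\delta^2 .
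\end{equation}
The vector $X+4\delta W$ lies in $(1+4\delta)\cK$, so its entropy is at most $h(X)+4n\delta$. Using the second inequality in \eqref{eq:debruijn}, and then \eqref{eq:JDelta} at scale $4\delta$, we get
$$\Delta(\delta)\le h(X+4\delta W+\delta G)-h(X)\le4n\delta+\frac{\delta^2}2\tr J(X+4\delta W)\le4n\delta+\frac18\Delta(4\delta).$$
After $m$ iterations, $\Delta(\delta)\le4n\delta\sum_{i<m}2^{-i}+8^{-m}\Delta(4^m\delta)$. The last term tends to $0$, because the Gaussian bound on entropy shows that $\Delta$ grows at most logarithmically. Thus $\Delta(\delta)\le8n\delta$, and \eqref{eq:JDelta} gives the second claim.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{th:iso}}
Translate the given body $\cK$ so that its centroid is the origin, and let $\cK_0=\cK\cap-\cK$. By a theorem of Milman and Pajor \cite{MP}, $\Vol(\cK_0)\ge2^{-n}\Vol(\cK)$. Let $W$ be the core of the uniform measure on $\cK_0$. The quantity $\Vol(\cK_0)^{2/n}(\det J(W))^{1/n}$ is invariant under linear maps. Computing it in the isotropic position of $\cK_0$, with \eqref{eq:21} and \eqref{eq:vol}, we see that it is at most $42\pi e\le19^2$. We choose $\cK'$ to be a linear image of $\cK$ for which $J(W)=\mI$. Then $\Vol(\cK')^{1/n}\le38$.

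Let $\delta=\eps/2$, let $X$ be uniform on $\cK'$ and independent of $W$, and set
$$g(x)=\P(x-\delta W\in\cK').$$
The function $g$ is continuous and log-concave, and it is proportional to the density of $X+\delta W$. Since $\pm W\in\cK'$, it equals $1$ on $(1-\delta)\cK'$ and vanishes outside $(1+\delta)\cK'$. So for each $u\in(0,1)$, the set $\cL_u=\{g\ge u\}$ is a convex body between these two. The coarea formula, \eqref{eq:L1} and Proposition \ref{prop:boot} give
$$\int_0^1\Vol_{n-1}(\partial\cL_u)\,du=\int|\nabla g|\le\sqrt{32n/\delta}\int g=8\sqrt{n/\eps}\int_0^1\Vol(\cL_u)\,du .$$
Choose $u$ with $\Vol_{n-1}(\partial\cL_u)\le8\sqrt{n/\eps}\,\Vol(\cL_u)$, and let $\cL=\cL_u/(1+\delta)$. Then $(1-\eps)\cK'\subset\cL\subset\cK'$, and
$$\iq(\cL)=\iq(\cL_u)\le8\sqrt{n/\eps}\;\Vol(\cL_u)^{1/n}\le8\cdot\tfrac54\cdot38\sqrt{n/\eps}\le400\sqrt{n/\eps}.$$
If $\cK'$ is symmetric then $g$ is even, so $\cL$ is symmetric. \qed

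\subsection{Proof of the lower bound in Theorem \ref{th:iso}}
We may assume that the parallelepiped $\cK'$ has volume $1$. Let $A$ be the Gram matrix of its edges, so that $\det A=1$. Let $j=\lceil\eps n\rceil\le2\eps n$, and let $B_2^j$ be the Euclidean unit ball of $\R^j$. By Sz\'asz's inequality \cite[Section 7.8]{HJ}, the product of the principal minors $\det A_S$ with $|S|=n-j$ is at least $1$. We keep one term of Steiner's formula and use the arithmetic--geometric mean inequality:
$$\Vol(\cK'+rB_2^n)\ge r^j\,\Vol_j(B_2^j)\sum_{|S|=n-j}\sqrt{\det A_S}\ge\Big(\frac{2r}{\sqrt j}\Big)^j\binom nj\ge\Big(\frac{2rn}{j^{3/2}}\Big)^j .$$
For $r=e^3j^{3/2}/(2n)$ the right side equals $e^{3j}$. By Brunn--Minkowski, $r\mapsto\log\Vol(\cL+rB_2^n)$ is concave. Also $\cL+rB_2^n\supset(1-\eps)(\cK'+rB_2^n)$ and $\Vol(\cL)\le1$. Therefore
$$r\,\frac{\Vol_{n-1}(\partial\cL)}{\Vol(\cL)}\ge\log\frac{\Vol(\cL+rB_2^n)}{\Vol(\cL)}\ge3j+n\log(1-\eps)\ge j .$$
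As $\Vol(\cL)^{1/n}\ge1/2$, we conclude that $\iq(\cL)\ge e^{-3}n/\sqrt j\ge\frac1{30}\sqrt{n/\eps}$. \qed

\section{The entropic central limit theorem}\label{sec:clt}
Let $X$ have the law of the summands, and write $S=\sum_ia_iX_i$ and $\alpha=\sum_ia_i^4$. We first treat smooth summands.

\begin{lemma}\label{lem:halves}
If $J(X)$ is finite, then $\tr J(S)-n\le9\alpha\sqrt n\,\|J(X)\|_{\HS}$.
\end{lemma}
\begin{proof}
If some $a_i^2\ge1/3$ then $\alpha\ge1/9$, and the claim follows from $J(S)\preceq J(X)$. Otherwise we split the indices into sets $A_1,A_2$, each carrying at least a third of $\sum a_i^2$. Let $\tau_i$ be the kernel of Lemma \ref{lem:moment} for $X_i$. For $l=1,2$ put
$$N_l=\sum_{i\in A_l}a_i^2(\mI-\tau_i),\qquad\xi_l=\Big(\sum_{i\notin A_l}a_i^2\Big)^{-1}\sum_{i\notin A_l}a_i\rho_{X_i}.$$
Conditioning on the pairs $(X_i,\tau_i)$ with $i\in A_l$ gives $\E[\varphi(S)N_l\xi_l]=\E[N_l\nabla\varphi(S)]$. By \eqref{eq:stein}, $\E[\varphi(S)S]=\E[(\mI-N_1-N_2)\nabla\varphi(S)]$. Hence $S+N_1\xi_1+N_2\xi_2$ is a score for $S$. Now $N_l$ and $\xi_l$ are independent, $\E\xi_l\xi_l^\top\preceq3J(X)$, and $\E N_1^2+\E N_2^2=\alpha\,\cU\mI$. Since $\|\cU\mI\|_{\HS}\le\sqrt n$,
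\[\tr J(S)-n=\E|\rho_S-S|^2\le2\sum_l\E|N_l\xi_l|^2\le6\alpha\tr\big((\cU\mI)J(X)\big)\le6\alpha\sqrt n\,\|J(X)\|_{\HS}.\qedhere\]
\end{proof}

The core lets us remove the smoothness assumption, because it controls how fast Fisher information can blow up at small scales.

\begin{lemma}\label{lem:blowup}
Every isotropic log-concave $X$ satisfies $\|J(X+\sqrt tG)\|_{\HS}\le\sqrt{10n}\;t^{-5/6}$ for all $t>0$.
\end{lemma}
\begin{proof}
Let $e^{-V}$ be the density of $X$, with $V$ convex and lower semicontinuous, and let $W$ be an independent copy of its core. The vector $U=(X+\delta W)/(1+\delta)$ is a convex combination of copies of $X$. As in \cite{CZ}, the inequalities of Gibbs and Jensen give $h(U)\le\E V(U)\le\E V(X)=h(X)$. So $h(X+\delta W)\le h(X)+n\delta$. By \eqref{eq:debruijn} and \eqref{eq:21},
$$\frac t2\tr J(X+\sqrt tG)\le h(X+\delta W+\sqrt tG)-h(X)\le n\delta+\frac{21nt}{2\delta^2}.$$
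The choice $\delta=3t^{1/3}$ gives $\tr J(X+\sqrt tG)\le10nt^{-2/3}$. We conclude using $J(X+\sqrt tG)\preceq t^{-1}\mI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Let $S_t=(S+\sqrt tG)/\sqrt{1+t}$ and $i(t)=\tr J(S_t)-n$. Integrating de Bruijn's identity gives
$$2D(S)=\int_0^\infty\frac{i(t)}{1+t}\,dt .$$
The vector $S_t$ is a sum, with weights $a_i$, of independent copies of the isotropic log-concave vector $(X+\sqrt tG)/\sqrt{1+t}$. By Lemma \ref{lem:halves},
\begin{equation}\label{eq:it}
\frac{i(t)}{1+t}\le9\alpha\sqrt n\,\|J(X+\sqrt tG)\|_{\HS}.
\end{equation}
By Lemma \ref{lem:blowup}, the integral over $[0,1]$ is at most $54\sqrt{10}\,\alpha n\le171\alpha n$. Since $J(X+G)\preceq\mI$, \eqref{eq:it} also gives $i(1)\le18\alpha n$. For $t\ge1$ and $u=2/(1+t)$, the vector $S_t$ is distributed as $\sqrt u\,S_1$ plus an independent Gaussian of covariance $(1-u)\mI$. Hence $i(t)\le u\,i(1)$, and the integral over $[1,\infty)$ is at most $i(1)$. In total $2D(S)\le189\alpha n$.
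\end{proof}

\section{The kernel of the true core}\label{sec:kernel}
\subsection{Two obstructions}
The authors of \cite{BEL} hoped for an exponential moment of the score of the core. No measure with bounded support has one. Indeed, suppose that $M=\E e^{t|\rho_Z|}<\infty$ for some $t>0$, and let $F$ be the distribution function of the first coordinate $Z_1$. By Jensen's inequality,
$$F'(x)\le\E\big[|\rho_Z|\mathbf 1\{Z_1\le x\}\big]\le t^{-1}F(x)\log(M/F(x)).$$
So $\log\log(eM/F)$ is Lipschitz on $\{F>0\}$, and $F$ never vanishes. We therefore work with moments of high but finite order.

The scale $1/n$ in Theorem \ref{th:kernel} also has a simple source. Write $Z=(1-\lambda)Z'+\lambda X_0$, where $Z'$ has the law of $Z$. When the entropy is finite,
$$\E\log\frac{K(Z,X_0)}{Kp(Z)}=h(Z)-h((1-\lambda)Z')=n\log\frac1{1-\lambda}.$$
Thus the logarithm of the importance weight has bounded mean only if $\lambda=O(1/n)$.

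\subsection{Higher moments of the score}
Let $X\sim p$ be isotropic and approximately log-concave. Let $\psi\ge1$ be such that $\E|g(X)-m|\le\psi\,\E|\nabla g(X)|$ for every locally Lipschitz $g$ with median $m$. For log-concave measures Klartag \cite{Kl23} proved this with $\psi\le C\sqrt{\log(2n)}\,\|\Cov\|_{\mathrm{op}}^{1/2}$. Our $p$ is within a factor $e^2$ of a log-concave probability density, whose covariance is then at most $e^2\mI$. So we may take $\psi\le C\sqrt{\log(2n)}$. The same comparison and Borell's lemma give $\|\ip X\theta\|_q\le Cq|\theta|$.

We also need the following inequality, valid for $q\ge2$ and random vectors with $\E[V\mid U]=0$:
\begin{equation}\label{eq:RX}
\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2 .
\end{equation}
The scalar case is in \cite{RX}, and the vector case follows by taking inner products with $G$.

\begin{lemma}\label{lem:Lq}
If $q\ge2$ and $\lambda\le c/(\psi^2q^3)$, then $\|\ip{\rho_{\bar Z}}\theta\|_q\le Cq^{3/2}|\theta|$ for every $\theta$.
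\end{lemma}
\begin{proof}
Let $r=q/(q-1)\le2$, and let $g$ be a test function with median $m$. Applying the definition of $\psi$ to $\mathrm{sgn}(g-m)|g-m|^r$ and using H\"older's inequality, we get $\|g-m\|_r\le2\psi\|\nabla g\|_r$. Hence $|\E g(X)\ip X\theta|\le C\psi q|\theta|\,\|\nabla g\|_r$. By Hahn--Banach there is a vector field $v(\cdot,\theta)$ with
$$\E\,g(X)\ip X\theta=\E\ip{\nabla g(X)}{v(X,\theta)},\qquad\|v(X,\theta)\|_q\le C\psi q|\theta| .$$
In particular $\E v(X,\theta)=\theta$. We take the field of least $L^q$ norm. By uniform convexity it depends continuously on $\theta$, so it has a jointly measurable version.

We now repeat the construction of Proposition \ref{prop:score}. Let $\theta_0=\theta$ and
$$\theta_{j+1}=\beta^{-1}\big(\theta_j-s\,v(X_j,\theta_j)\big)=\beta\theta_j-\frac s\beta\big(v(X_j,\theta_j)-\theta_j\big).$$
By \eqref{eq:RX} and the assumption on $\lambda$,
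$$\|\theta_{j+1}\|_q^2\le(1-s+C\psi^2q^3s^2)\|\theta_j\|_q^2\le(1-s/2)\|\theta_j\|_q^2 .$$
Let $\zeta=\sqrt s\sum_j\ip{X_j}{\theta_j}$. Applying \eqref{eq:RX} to the partial sums gives $\|\zeta\|_q^2\le Cq^3s\sum_j\|\theta_j\|_q^2\le Cq^3|\theta|^2$. The computation \eqref{eq:telescope}, with $\theta_j$ and $v(X_j,\theta_j)$ in place of $R_j\theta$ and $\tau_jR_j\theta$, gives $\E[\varphi(\bar Z)\zeta]=\E\partial_\theta\varphi(\bar Z)$. So $\bar Z$ has a score, and $\ip{\rho_{\bar Z}}\theta=\E[\zeta\mid\bar Z]$.
\end{proof}

\subsection{Proof of Theorem \ref{th:kernel}}
The statement is affine invariant, so we assume that $p$ is isotropic and $|y|\le R$. As $\psi^2\le Cn$, Lemma \ref{lem:Lq} applies with exponent $2q$. By \eqref{eq:RX}, each coordinate of $\bar Z$ also has $L^{2q}$ norm at most $Cq^{3/2}$. Since $Z=\sqrt{\lambda/(2-\lambda)}\,\bar Z$, the variable $\Xi=n+\ip{\rho_Z}{y-Z}$ satisfies
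$$\|\Xi\|_q\le Cq^{3/2}R/\sqrt\lambda+Cq^3n .$$
Let $f$ be the density of $Z$. For $0\le u\le\lambda$ let $f_u(x)=(1-u)^{-n}f(z)$, where $z=(x-uy)/(1-u)$. Thus $f_0=Kp$ and $f_\lambda=K(\cdot,y)$. The function $f^{1/q}$ is in $W^{1,q}$ and has compact support, so $u\mapsto f_u^{1/q}$ is continuously differentiable in $L^q(\R^n)$, with
$$\partial_uf_u^{1/q}(x)=\frac{f_u^{1/q}(x)}{q(1-u)}\big(n-\ip{\nabla\log f(z)}{y-z}\big).$$
This derivative has norm $\|\Xi\|_q/(q(1-u))$. Therefore, if $c$ is small enough,
$$2q\,\|f_\lambda^{1/q}-f_0^{1/q}\|_{L^q(\R^n)}\le4\lambda\|\Xi\|_q\le C\sqrt{q^3\lambda R^2}+Cq^3\lambda n\le e^{-1}.$$
Let $A$ be the set where the conclusion of the theorem fails. On $A$,
$$|f_\lambda^{1/q}-f_0^{1/q}|\ge(1-e^{-1/q})\max(f_0,f_\lambda)^{1/q}\ge\frac1{2q}\max(f_0,f_\lambda)^{1/q}.$$
Raising this to the power $q$ and integrating gives $\int_A\max(f_0,f_\lambda)\le e^{-q}$. \qed

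\section{Technical lemma}\label{sec:tech}
It remains to prove Lemma \ref{lem:moment}. Call $p$ \emph{regular} if it has density $e^{-V}$ on a bounded open convex set $\Omega$, where $V$ is convex and smooth, and $V$ and each of its derivatives are bounded. We use the following theorem on moment measures. Existence and smoothness are in \cite{BB,CK}, and the bound on the Hessian is in \cite{Kl14}.

\begin{theorem}[\cite{BB,CK,Kl14}]
If $p$ is regular and centered, there is a smooth convex $\Phi:\R^n\to\R$ such that $e^{-\Phi}$ is a probability density, $\nabla\Phi$ is a diffeomorphism onto $\Omega$ that pushes $e^{-\Phi}$ forward to $p$, and $\nabla^2\Phi$ is positive definite and bounded.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Assume first that $p$ is regular. Expectations are taken under $e^{-\Phi}$. Put $X=\nabla\Phi$ and $H=\nabla^2\Phi$. Integration by parts shows that $H$ is a Stein kernel for $X$, so $\E H=\mI$. The change of variables formula reads
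\begin{equation}\label{eq:MA}
\log\det H=V(\nabla\Phi)-\Phi .
\end{equation}
Define
$$Lu=\tr(H^{-1}\nabla^2u)-\ip{\nabla V(X)}{\nabla u},\qquad\Gamma(u,w)=\ip{H^{-1}\nabla u}{\nabla w},\qquad\Gamma(u)=\Gamma(u,u).$$
Differentiating \eqref{eq:MA} once gives $\mathrm{div}(e^{-\Phi}H^{-1})=-e^{-\Phi}\nabla V(X)$. Hence $\E[wLu]=-\E\Gamma(u,w)$ for smooth $u,w$ when $w$ has compact support. Differentiating \eqref{eq:MA} twice gives, entry by entry,
\begin{equation}\label{eq:LH}
LH=Q+H\nabla^2V(X)H-H\succeq Q-H,\qquad Q_{ij}=\tr(H^{-1}\partial_iH\,H^{-1}\partial_jH).
\end{equation}

Fix $B\succeq0$, and let
$$A=B^{1/2}HB^{1/2},\qquad F=\|A\|_{\HS}^2=\tr(BHBH),\qquad N=\sum_{i,j}\Gamma(A_{ij}).$$
The Brascamp--Lieb inequality \cite{BL} states that $\Var(u)\le\E\Gamma(u)$. We apply it to the entries of $A$. Since $\E A=B$, this gives
\begin{equation}\label{eq:BL}
\E F-\tr B^2\le\E N .
\end{equation}
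It is therefore enough to show that $2\E N\le\E F$.

At a given point, choose a basis $(e_i)$ with $H^{-1}=\sum_ie_ie_i^\top$ and $B=\sum_ib_ie_ie_i^\top$. Then $BHB=\sum_ib_i^2e_ie_i^\top$. The array $t_{ijk}=\nabla^3\Phi(e_i,e_j,e_k)$ is symmetric, so
$$\tr(BHB\,Q)=\sum_{i,j,k}b_i^2t_{ijk}^2\ge\sum_{i,j,k}b_ib_jt_{ijk}^2=N .$$
Together with \eqref{eq:LH} this yields
\begin{equation}\label{eq:LF}
\tfrac12LF=\tr(BHB\,LH)+N\ge2N-F .
\end{equation}

To integrate \eqref{eq:LF} we use a cutoff. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $m\ge1$, the functions $\chi_m=\chi(\Phi/m)$ and $w_m=m^{-1}\int_{\Phi/m}^\infty(\chi')^2$ have compact support. The function $L\Phi=n-\ip{\nabla V(X)}X$ is bounded, and thus
$$\E\Gamma(\chi_m)=-\E\Gamma(\Phi,w_m)=\E[w_mL\Phi]\longrightarrow0\qquad(m\to\infty).$$
By Cauchy--Schwarz, $\Gamma(F)\le4FN$. So for every $\delta\in(0,1)$, \eqref{eq:LF} implies
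$$\E[\chi_m^2(2N-F)]\le-\E[\chi_m\Gamma(\chi_m,F)]\le\delta\,\E[\chi_m^2N]+\delta^{-1}\|F\|_\infty\,\E\Gamma(\chi_m).$$
Letting $m\to\infty$ and then $\delta\to0$ gives $2\E N\le\E F$. With \eqref{eq:BL} we obtain $\E F\le2\tr B^2$, which is the claim for $\tau=H$.

A general isotropic log-concave $p$ is a weak limit of regular isotropic measures $p_m$. To construct them, convolve $p$ with a small Gaussian, condition on a large ball, and apply an affine map close to the identity. The corresponding pairs $(X_m,\tau_m)$ are bounded in $L^2$, by the case $B=\mI$. So a subsequence converges in law to a pair $(X,\tau)$ with $X\sim p$ and $\tau\succeq0$. Identity \eqref{eq:stein} passes to the limit for $\varphi\in C_c^\infty$ by uniform integrability, and the second moment bound passes to the limit by Fatou's lemma.
\end{proof}

\end{document}
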